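# A Cube-Root Law for Exact Assortment Optimization under the Nested Logit Model with Integer Revenues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case cost of finding an optimal assortment under the two-level Nested Logit model, when dissimilarity parameters may exceed one and customers may leave a nest without buying. Suppose that revenues are integers not exceeding $P$, and that at most $\mu$ products of a nest share a revenue. For bounded dissimilarity parameters and arbitrary real preference weights, we solve the unconstrained problem exactly in $2^{\mu+O(P^{1/3}\log P)}$ arithmetic operations, up to a factor polynomial in the number of products. The algorithm rests on a structure theorem: in each nest, an optimal assortment follows weight-dependent revenue thresholds at all but $O(P^{1/3})$ revenue values.

Under the Exponential Time Hypothesis, both terms of the exponent are necessary, the first up to a constant factor and the second up to logarithmic factors. This holds for every fixed rational dissimilarity parameter $\gamma\neq1$, with a within-nest no-purchase option if $\gamma<1$. For $n$ products with revenues $1,\dots,n$, the optimal exponent is therefore $n^{1/3}$ up to logarithmic factors. A single cardinality constraint raises it to $n$, up to a logarithmic factor.

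**Keywords:** combinatorial optimization, revenue management, assortment optimization, nested logit, exact algorithms.

## 1. Introduction

In assortment optimization, a firm selects the products to offer so as to maximize its expected revenue under a model of customer choice. Under the Multinomial Logit model, it is optimal to offer every product whose revenue exceeds some threshold [15]. Under the Nested Logit model, the same rule is optimal in each nest, provided that all dissimilarity parameters are at most one and that a customer who enters a nest always buys. Dropping either condition makes the problem NP-hard [3].

Alfandari, Hassanzadeh and Ljubić [1] solve these hard cases by fractional programming, variable fixing and branch-and-bound. Their method handles thousands of products per nest in some parameter ranges, but reaches its time limit with 250 products in others. We ask how far from revenue order an optimal assortment can be, and what an exact method can guarantee as a result.

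### 1.1. Problem definition

There are $m$ nests, each with at most $n$ products. Product $k$ of nest $i$ has a revenue $r_{ik}$ and a preference weight $v_{ik}>0$. Nest $i$ has a no-purchase weight $v_{i0}\ge0$ and a dissimilarity parameter $\gamma_i>0$. The outside option has weight $V_0>0$. For an assortment $S$ of nest $i$, let

$$V_i(S)=v_{i0}+\sum_{k\in S}v_{ik},\qquad W_i(S)=\sum_{k\in S}r_{ik}v_{ik}.$$

Following [1], we call AOPNL the problem

$$Z=\max_{S_1,\dots,S_m}\ \frac{\sum_i V_i(S_i)^{\gamma_i-1}W_i(S_i)}{V_0+\sum_iV_i(S_i)^{\gamma_i}},\tag{1}$$

where a nest with $V_i(S_i)=0$ contributes nothing.

Throughout, revenues are integers in $\{0,\dots,P\}$, for instance amounts in cents. We write $\mu$ for the largest number of products of one nest with the same revenue, and set

$$b=2+\Big\lceil P\,\max_i\gamma_i|\gamma_i-1|\Big\rceil .$$

An arithmetic operation, a comparison or a power counts as one operation, as is usual for the polynomial cases of (1). Suppose the data are rational, the number of nests is fixed, and the $\gamma_i$ are fixed rationals. Then we only compare algebraic numbers of bounded degree and polynomial size, so our bound also holds for bit operations, up to a polynomial in the input length. This covers all instances used in our lower bounds.

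### 1.2. Motivation and main contribution

Small integer revenues do not by themselves give a dynamic program for (1), since both $V_i$ and $W_i$ involve the weights and can take $2^n$ values. To our knowledge, no exact method has had a guarantee better than $2^{O(n)}$ for unrestricted weights, even when the revenues are $1,\dots,n$.

**Theorem 1.** *The AOPNL with integer revenues can be solved exactly by a deterministic algorithm in*

$$(mn)^{O(1)}\;2^{\,\mu+O(b^{1/3}\log b)}$$

*operations. The hidden constants are absolute, and the weights are arbitrary real numbers.*

For bounded $\gamma_i$ and revenues $1,\dots,n$, the exponent is $O(n^{1/3}\log n)$. The algorithm is polynomial whenever $\mu=O(\log n)$ and $b=O((\log n/\log\log n)^3)$.

To state the converse, fix a rational $\gamma>0$ with $\gamma\neq1$. An instance is *basic* if its data are rational, all its dissimilarity parameters equal $\gamma$, and it has the following form:

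- if $\gamma>1$, there is one nest, with $v_{10}=0$;
- if $\gamma<1$, there are two nests, the first with $v_{10}>0$ and the second with a single product.

A *ladder instance* is a basic instance whose first nest has exactly one product at each revenue $1,\dots,P$, and no others. Thus $n=P$ and $\mu=1$. Let $|I|$ denote the input length.

**Theorem 2.** *Fix a rational $\gamma>0$ with $\gamma\ne1$. Under the Exponential Time Hypothesis (ETH), no algorithm solves:*

*a) ladder instances in time $2^{O(P^{1/3}/\log^4P)}\,|I|^{O(1)}$;*

*b) ladder instances with a cardinality constraint on the first nest in time $2^{o(P/\log P)}\,|I|^{O(1)}$;*

*c) basic instances with $P$ bounded by a constant depending on $\gamma$ in time $2^{o(\mu)}\,|I|^{O(1)}$.*

Part a) shows that the cube root is the true order of the exponent. Part b) concerns the question left open in [1], which asks for an efficient exact method under cardinality or capacity constraints when some $\gamma_i>1$. In the worst case, no such method can be as fast as the unconstrained one. Part c) is a version of the known Subset-Sum reductions [1, 3], included for completeness.

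Section 2 recalls the decomposition by nests. Section 3 proves the structure theorem and Theorem 1. Section 4 proves Theorem 2, and Section 5 concludes.

### 1.3. Related literature

Davis et al. [3] identified the polynomial and NP-hard cases of (1). They also introduced the approach of building a list of candidates for each nest and then combining the lists. Some of their approximate lists use both a revenue threshold and a weight threshold. The polynomial case extends to cardinality constraints [7, 8], and approximation schemes are given by Désir et al. [4] and Segev [14]. On the exact side, the preprocessing of [1] fixes products through thresholds on revenue alone, and Pham and Mai [13] develop branch-and-cut methods for generalized nested logit models. Table 1 summarizes the guarantees.

*Table 1: Worst-case guarantees under the two-level nested logit model.*

| Parameters | Constraints | Solution | Guarantee |
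|---|---|---|---|
| $\gamma_i\le1$, $v_{i0}=0$ | none or cardinality | exact | polynomial [3, 7, 8] |
| general | capacity | approximate | FPTAS [14] |
| general | none | exact | $2^{O(n)}$ per subproblem [1] |
| bounded $\gamma_i$, integer revenues | none | exact | $(mn)^{O(1)}2^{\mu+O(P^{1/3}\log P)}$ (Theorem 1) |

We borrow three ideas from the knapsack literature. The first is to measure deviations from a greedy solution by their reduced costs. This underlies core algorithms [2] and the analysis of random instances [5, 9], although our use of it involves no randomness. The second is the trimming of subset sums by Kellerer et al. [12], which we use to recover certain sums exactly. The third is Wojtczak's use of prime denominators to pack many equations into one [16].

## 2. Fractional programming approach

For $\lambda\ge0$, define

$$f_i(S,\lambda)=V_i(S)^{\gamma_i-1}\big(W_i(S)-\lambda V_i(S)\big),\qquad F(\lambda)=-\lambda V_0+\sum_i\max_S f_i(S,\lambda),$$

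with $f_i=0$ when $V_i(S)=0$. Clearing the denominator in (1) shows that $Z\ge\lambda$ if and only if $F(\lambda)\ge0$. Moreover $F(Z)=0$, and any choice of maximizers at $\lambda=Z$ is optimal [1, 3, 6]. These facts remain true with a separate constraint in each nest. Note that $0\le Z\le P$.

A list $\mathcal L_i$ of assortments of nest $i$ is *sufficient* if it contains a maximizer of $f_i(\cdot,\lambda)$ for every $\lambda\in[0,P]$.

**Proposition 1.** *Given sufficient lists of total length $L$, the AOPNL can be solved in $O(L(n+\log L))$ operations.*

*Proof.* Restrict each maximum in $F$ to $\mathcal L_i$. The resulting function is strictly decreasing and agrees with $F$ on $[0,P]$, so its unique root is $Z$. Each $f_i(S,\cdot)$ is affine. We compute the upper envelope of these lines in each nest and scan the merged breakpoints. This gives the root and the maximizers at the root. □

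## 3. Subproblem analysis and enumeration

We now fix a nest, drop its index, and write $v(S)=\sum_{k\in S}v_k$. The empty set will always be listed. We therefore fix $\lambda\in[0,P]$ and a nonempty maximizer $S^*$ of $f(\cdot,\lambda)$, and put $V=V(S^*)$ and $W=W(S^*)$.

### 3.1. Second-order optimality conditions

The subproblem resembles a knapsack problem in which the capacity is replaced by a smooth penalty. Missing the best total weight by $y$ costs only a multiple of $y^2$.

**Proposition 2.** *There is a real number $\tau$ such that, for every assortment $S$:*

*i) if $V(S)=V+y$ with $y\ge0$, then $W(S)-W\le\tau y+by^2/(2V)$;*

*ii) if $V(S)=V-y$ and $W(S)=W-ry$, with $0<y\le V/2$ and $r\ge0$, then $r\ge\tau-16by/V$.*

*Proof.* See Appendix A. □

### 3.2. Structure of an optimal assortment

Let $U$ be any number with $V\le U<2V$. No product of weight above $U$ belongs to $S^*$. Set

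$$j_0=\lceil\log_2(128b)\rceil,\qquad \sigma=U/(64b).$$

For $0\le j<j_0$, *class $j$* consists of the products with $2^{-j-1}U<v_k\le2^{-j}U$. Class $j_0$ consists of those with $v_k\le2^{-j_0}U$.

For a revenue value $r$, let $\Sigma_r$ be the set of sums $v(X)$, where $X$ ranges over the sets of products that each have revenue $r$ and weight at most $U$. We call $z\in\Sigma_r$ *exposed* if at least one of the open intervals $(z-\sigma,z)$ and $(z,z+\sigma)$ contains no element of $\Sigma_r$.

**Theorem 3.** *There exist an integer $p$, integers $\theta_0,\dots,\theta_{j_0}$ in $I_p=[p-33b,\,p+33b]$, and a set $E$ of at most $71b^{1/3}+2j_0+1$ revenue values of the nest, all but at most one of them in $I_p$, such that:*

*i) a product $k$ of class $j$ with $r_k\notin E\cup\{p\}$ belongs to $S^*$ if and only if $r_k>\theta_j$;*

*ii) for every revenue value $r\ne p$, the total weight of the products of $S^*$ with revenue $r$ is exposed.*

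*Proof.* Let $p$ be an integer nearest to $\tau$. Every integer $r>p$ satisfies $r\ge\tau+1/2$, and every integer $r<p$ satisfies $r\le\tau-1/2$.

At most one product of $S^*$ has weight above $V/2$. If there is one, we put its revenue in $E$ and ignore this product in the proof of i).

*Single products.* Let $v_k\le xU$, so that $v_k/V<2x$. Applying Proposition 2 to the addition or removal of $k$ gives

$$k\notin S^*\ \Rightarrow\ r_k\le\tau+bx,\qquad\quad k\in S^*\ \Rightarrow\ r_k\ge\tau-32bx.\tag{2}$$

Take $x=1$. Among the products of weight at most $U$, those with revenue above $I_p$ are in $S^*$, and those with revenue below $I_p$ are not. They satisfy i) for any thresholds in $I_p$.

Take $x=2^{-j_0}$. Then $32bx\le1/4$, so class $j_0$ satisfies i) with $\theta_{j_0}=p$.

*The other classes.* Fix $j<j_0$ and let $x=2^{-j}$. Let $C$ be the set of products of class $j$ with revenue in $I_p$, sorted by nonincreasing revenue, and let $A=S^*\cap C$. If $A$ is empty, take $\theta_j=p+33b$.

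Otherwise, let $G$ be the shortest prefix of $C$ with $v(G)\ge v(A)$, and let $\theta_j$ be the revenue of its last product. Then $y=v(G)-v(A)$ satisfies $0\le y<xU$. Let $D$ be the symmetric difference of $A$ and $G$. We add to $E$ the value $\theta_j$ and the revenues of the products of $D$. This ensures i) for class $j$.

It remains to bound the number $d$ of distinct revenues in $D$. Every product of $C$ weighs more than $xU/2$, and $v(D)\le v(A)+v(G)<3U$. Hence

$$d\le 6/x.\tag{3}$$

If $A\subseteq G$, then $v(D)=y<xU$, so $d\le1$. Otherwise, some $k\in A\setminus G$ has $r_k\le\theta_j$, and (2) gives $\tau-\theta_j\le32bx$. Applying Proposition 2 i) to $(S^*\setminus A)\cup G$, we obtain

$$\sum_{k\in D}v_k|r_k-\theta_j|=W(G)-W(A)-\theta_jy\le(\tau-\theta_j)y+\frac{by^2}{2V}\le33bx^2U.$$

Therefore $\sum_{k\in D}|r_k-\theta_j|\le66bx$. The distances of $d$ distinct integers from $\theta_j$ sum to at least $\lfloor d^2/4\rfloor$. In both cases, then,

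$$d\le1+17\sqrt{bx}.\tag{4}$$

By (3) and (4), class $j$ adds at most $2+\min\{17\sqrt{bx},\,6/x\}$ values to $E$. We use the first term of the minimum when $x\le b^{-1/3}$, and the second otherwise. The two geometric series sum to at most $59b^{1/3}$ and $12b^{1/3}$. This proves the bound on $|E|$, and with it i).

*Exposed sums.* Let $z$ be the weight offered at a revenue $r\neq p$. Suppose $r>p$ and $z+y\in\Sigma_r$ with $y>0$. Changing only products of revenue $r$, we get $ry\le\tau y+by^2/(2V)$ from Proposition 2 i). Thus $y\ge V/b>\sigma$.

Suppose $r<p$ and $z-y\in\Sigma_r$ with $y>0$. Either $y>V/2$, or Proposition 2 ii) gives $y\ge V/(32b)$. In both cases $y>\sigma$. This proves ii). □

The cube root comes from balancing (3) and (4). Heavy products can afford to be far out of revenue order, but few of them fit in the assortment. Light products may be numerous, but they must stay close to revenue order.

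### 3.3. Products with equal revenues

A single value in $E$ may be shared by many products. Part ii) of Theorem 3 lets us avoid enumerating their subsets.

**Proposition 3.** *Given $U$ and $r$, one can compute in $(nb)^{O(1)}$ operations a menu of at most $128b+2$ sets of products of revenue $r$, whose total weights include every exposed $z\in\Sigma_r$ with $z\le U$.*

*Proof.* See Appendix A. □

### 3.4. Algorithmic details

**Algorithm 1: A sufficient list for one nest**

1. Set $\mathcal L\leftarrow\{\emptyset\}$.
2. For each $U=2^av_k$, where $k\in\{0,\dots,n\}$, $v_k>0$ and $a\in\{0,\dots,\lceil\log_2(n+1)\rceil\}$, compute the classes and menus and perform Step 3.
3. For each $p$, $(\theta_j)$ and $E$ in the ranges of Theorem 3, and each choice of one menu set for every $r\in E\setminus\{p\}$:
   - Form the *skeleton* $T$. It consists of the chosen menu sets and, in each class $j$, the products with $r_k>\theta_j$ and $r_k\notin E\cup\{p\}$.
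   - Add $T\cup X$ to $\mathcal L$ for every set $X$ of products of revenue $p$.
4. Return $\mathcal L$.

*Proof of Theorem 1.* Let $v_k$ be the largest of $v_0$ and the weights in $S^*$. Then $v_k\le V\le(n+1)v_k$, so some $U$ in Step 2 satisfies $V\le U<2V$. By Theorem 3 and Proposition 3, some member of $\mathcal L$ offers the same total weight as $S^*$ at every revenue value. It has the same $V$ and $W$, so it is a maximizer. Hence $\mathcal L$ is sufficient.

There are $O(n\log n)$ values of $U$. Two values of $p$ give the same skeletons if both are more than $33b$ away from every revenue and no revenue lies between them. So $O(nb)$ values of $p$ suffice. For each $U$ and $p$ there are:

- $(66b+1)^{j_0+1}=2^{O(\log^2b)}$ choices of thresholds;
- at most $(n+1)\,b^{O(b^{1/3})}$ choices of $E$;
- at most $(128b+2)^{|E|}=b^{O(b^{1/3})}$ choices from the menus.

Thus there are $n^{O(1)}2^{O(b^{1/3}\log b)}$ skeletons, each with at most $2^\mu$ completions. Proposition 1 concludes the proof. □

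The factor $2^\mu$ stands for an ordinary Subset-Sum problem at one revenue value.

**Proposition 4.** *For a given $\lambda\in[0,P]$, maximizing $f(\cdot,\lambda)$ reduces to $n^{O(1)}2^{O(b^{1/3}\log b)}$ problems of finding the largest subset sum not exceeding a target, each on at most $\mu$ numbers.*

*Proof.* Fix a skeleton $T$ and add weight $z$ at revenue $p$. The derivative of the objective in $z$ has the sign of

$$(\gamma-1)\big(W(T)-\lambda V(T)+(p-\lambda)z\big)+(p-\lambda)\big(V(T)+z\big).$$

This expression is affine in $z$, so it changes sign at most once, say at $z_0$. A best completion is therefore the empty set, the full set, or a set whose weight is closest to $z_0$ from below or from above. The last case reduces to the previous one by complementation. □

With the method of Horowitz and Sahni [10], the factor $2^\mu$ becomes $2^{\mu/2}$ for a given $\lambda$.

## 4. Lower bounds

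In this section $\gamma\ne1$ is a fixed positive rational, and hidden constants may depend on it. We use a standard consequence of ETH, obtained from the sparsification lemma [11] and the textbook reduction from 3-SAT: *Subset Sum on $s$ positive integers of $O(s)$ bits cannot be decided in time $2^{o(s)}$.*

The reduction in [1] gives all Subset-Sum items the same revenue. With distinct revenues, we must instead build ties between groups of products.

### 4.1. Embedding a quadratic penalty in a nest

Let $\Omega$ be a nonempty set of items with rational weights $v_k>0$ of total at most $1/2$, and with integer *offsets* $o_k\in[0,M]$. Let $B\in[0,1/2]$, $Y\in[0,M/2]$ and $\alpha>0$ be rational, and let $J\ge(\gamma+2)(M+1)$ be an integer. For $X\subseteq\Omega$, put

$$\Delta(X)=\sum_{k\in X}o_kv_k-Y-c\,\big(v(X)-B\big)^2,\qquad c=|\gamma-1|\,2^{-\lceil\gamma\rceil-4}J.$$

Let $\mathcal X$ consist either of all subsets of $\Omega$, or of those with at most $K$ items.

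**Proposition 5.** *Suppose that one of the following holds:*

- *(yes) some $X\in\mathcal X$ has $v(X)=B$ and $\Delta(X)=0$;*
- *(no) every $X\in\mathcal X$ has $\Delta(X)\le-\alpha$.*

*In time polynomial in $J$ and the size of the data, one can build a basic instance with $P=O(J)$ and $\mu\le|\Omega|$, and a rational $\lambda$, such that $Z\ge\lambda$ exactly in the yes case. The first nest has a cardinality constraint only if $\mathcal X$ has one. If the offsets are distinct and positive, the instance is a ladder instance.*

*Proof.* See Appendix A. □

Given an optimal assortment of this instance, the inequality $Z\ge\lambda$ involves a single radical and can be checked in polynomial time.

### 4.2. Ties from sums of reciprocals

For a finite set $X$ of positive integers, let $h(X)=\sum_{k\in X}1/k$. Consider pairwise disjoint sets of positive integers $\Omega_i^0,\Omega_i^1$, for $i=1,\dots,s$, with

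$$|\Omega_i^0|=|\Omega_i^1|\ge2,\qquad h(\Omega_i^0)=h(\Omega_i^1).$$

Write $\Omega$ for their union, and set $K=|\Omega|/2$, $M=\max\Omega$ and $H=h(\Omega)/2$. A *transversal* is the union of one set from each pair.

We call the family a *trade system of size $s$* if the transversals are the only sets $X\subseteq\Omega$ with $h(X)=H$. The system is *narrow* if $M/\min\Omega\le1+1/(2K)$.

**Proposition 6.** *For all sufficiently large $s$, one can construct:*

*i) a trade system of size $s$ with $M=O(s\log s)$, in polynomial time;*

*ii) a narrow trade system of size $s$ with $K=O(s\log^2s)$ and $M=O(s^2\log^8s)$, in time $2^{O(\log^2s)}$.*

*Proof.* See Appendix A. □

### 4.3. The reductions

*Proof of Theorem 2.* Take a Subset-Sum instance $a_1,\dots,a_s$ with integer target $0<T\le\sum_ia_i$.

For c), apply Proposition 5 with weights $a_i/(2\sum_j a_j)$, with $B=T/(2\sum_j a_j)$, and with all offsets, $M$ and $Y$ equal to zero. We can take $J=\lceil\gamma+2\rceil$ and $\alpha=c/(2\sum_j a_j)^2$. Then $P=O(1)$ and $\mu\le s$, which proves c).

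We prove a) and b) together.

- For a), use the narrow system of Proposition 6 ii). Let $\mathcal X$ contain all subsets, and choose $J=O(KM)$ with $J\ge(\gamma+2)(M+1)$ and $c\ge768KM$.
- For b), use the system of Proposition 6 i). Let $\mathcal X$ contain the sets with at most $K$ items, and take $J=\lceil(\gamma+2)(M+1)\rceil$.

*Weights.* Let $\omega=1/(8H)$ and $\Lambda=\prod_{k\in\Omega}k$. For each $i$, pick two elements $k<k'$ of $\Omega_i^1$ and set

$$e_k=-e_{k'}=\frac{\eta\,a_i}{1/k-1/k'}.$$

All other $e_k$ are zero. Here $\eta>0$ is a rational of polynomial size, small enough that

$$\xi:=\eta T+\sum_k|e_k|\le\frac{\min\{1,c\omega\}}{8\Lambda^2}.$$

Give item $k\in\Omega$ the offset $o_k=k$ and the weight $v_k=\omega(1+e_k)/k>0$. Set $B=\omega(H+\eta T)$ and $Y=\omega K$.

The total weight is at most $4\omega H=1/2$. Since $\eta T\le1/\Lambda\le H$, we have $B\le1/4$. Since $H\ge K/M$, we have $Y\le M/8$. The data therefore satisfy the conditions of Section 4.1, and

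$$\frac{\Delta(X)}{\omega}=|X|-K+\sum_{k\in X}e_k-c\omega\,\delta(X)^2,$$

where

$$\delta(X)=\frac{v(X)-B}{\omega}=h(X)-H+\sum_{k\in X}\frac{e_k}{k}-\eta T.$$

Note that $\delta(X)$ differs from $h(X)-H$ by at most $\xi$. There are four cases.

1. *$|X|<K$.* Then $\Delta(X)/\omega\le-1+\xi\le-1/2$.

2. *$|X|=K+j$ with $j\ge1$.* This case occurs only in a). Narrowness gives $H\le(K+1/2)/M$, and hence $\omega\ge M/(16K)$ and $c\omega\ge48M^2$. Since $h(X)\ge(K+j)/M$, we have $\delta(X)\ge j/(2M)-\xi\ge j/(4M)$. Thus $\Delta(X)/\omega\le j+1-3j^2\le-1$.

3. *$|X|=K$ and $X$ is not a transversal.* Then $h(X)-H$ is a nonzero integer multiple of $1/\Lambda$, so $|\delta(X)|\ge1/(2\Lambda)$. Thus $\Delta(X)/\omega\le\xi-c\omega/(4\Lambda^2)\le-c\omega/(8\Lambda^2)$.

4. *$X$ is a transversal.* Then $\sum_{k\in X}e_k=0$ and
$$\delta(X)=\eta\Big(\sum_{i:\ \Omega_i^1\subseteq X}a_i-T\Big).$$
If the selected $a_i$ sum to $T$, then $v(X)=B$ and $\Delta(X)=0$. Otherwise $\Delta(X)/\omega\le-c\omega\eta^2$.

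Proposition 5 now applies with $\alpha=\omega\min\{1/2,\ c\omega/(8\Lambda^2),\ c\omega\eta^2\}$. It produces a ladder instance of length $s^{O(1)}$, with $P\ge s$, whose optimal solution decides the Subset-Sum instance. The whole construction takes time $2^{o(s)}$.

In a) we have $P=O(s^3\log^{10}s)$, so $P^{1/3}/\log^4P=o(s)$. In b) we have $P=O(s\log s)$, so $P/\log P=O(s)$. An algorithm with either of the stated running times would decide Subset Sum in time $2^{o(s)}$. □

## 5. Conclusion

For integer revenues and fixed dissimilarity parameters, the difficulty of the unconstrained nested logit problem has two sources. One is a Subset-Sum problem among the products that share a single revenue. The other is the choice of $O(P^{1/3})$ revenue values at which the threshold rules fail. Under ETH neither source can be removed, and a cardinality constraint destroys the cube-root bound.

These are worst-case results. They improve on enumeration only when $\mu$ is well below $n$ and $b$ is well below $n^3$. We have not optimized the constants, and we make no claim about the practical speed of Algorithm 1. It would be useful to test the weight-dependent conditions (2) inside a branch-and-bound method. Closing the polylogarithmic gap between Theorems 1 and 2 also remains open.

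## Appendix A.

*Proof of Proposition 2.* Let $R=W/V\in[0,P]$ and $t=f(S^*,\lambda)=V^\gamma(R-\lambda)$. Define $g(u)=\lambda u+tu^{1-\gamma}$ for $u>0$. Then $g(V)=W$, and the optimality of $S^*$ gives $W(S)\le g(V(S))$ whenever $V(S)>0$. Set

$$\tau=g'(V)=\lambda+(1-\gamma)(R-\lambda).$$

Since $|R-\lambda|\le P$,

$$g''(u)=\frac{\gamma(\gamma-1)(R-\lambda)}{V}\Big(\frac Vu\Big)^{\gamma+1}\le\frac bV\Big(\frac Vu\Big)^{\gamma+1}.$$

For $u\ge V$ this is at most $b/V$, and Taylor's formula gives i).

For ii), let $x=y/V\le1/2$. If $(\gamma-1)(R-\lambda)\le0$, then $g$ is concave, so $W-ry\le W-\tau y$ and $r\ge\tau$. Otherwise, Taylor's formula on $[V-y,V]$ gives

$$r\ge\tau-\tfrac12\,bx\,(1-x)^{-\gamma-1}.$$

If $\gamma\le4$, then $(1-x)^{-\gamma-1}\le32$. If $x\le1/(2\gamma+2)$, then $(1-x)^{-\gamma-1}\le2$ by Bernoulli's inequality. Either bound proves ii).

In the remaining case, $\gamma>4$, $R>\lambda$ and $x>1/(2\gamma+2)$. Then $\gamma(\gamma-1)\ge2\gamma+2$, so $bx\ge P\ge\lambda>\tau$. Now ii) follows from $r\ge0$. □

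*Proof of Proposition 3.* We keep a sorted list of distinct subset sums, each with a set that attains it, starting from $\{0\}$. For each product of revenue $r$ and weight at most $U$, we merge the list with its translate by that weight. Then, as long as three consecutive entries $z_1<z_2<z_3$ satisfy $z_3-z_1<\sigma$, we delete $z_2$.

The following invariant holds: every subset sum of the products processed so far is an entry, or lies between two consecutive entries less than $\sigma$ apart. Merging preserves it, because it holds for the list and for its translate, and further entries only tighten a bracket. Deleting $z_2$ affects only the sums in $(z_1,z_3)$, which are then bracketed by $z_1$ and $z_3$.

An exposed sum cannot lie strictly between two entries less than $\sigma$ apart, so it is an entry of the final list. After trimming, any three consecutive entries span at least $\sigma$. All entries lie in $[0,nU]$, so the list always has $O(nb)$ entries. At most $2U/\sigma+2=128b+2$ final entries lie in $[0,U]$, and these form the menu. □

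*Proof of Proposition 5.* Set $(\rho,\tau)=(J,0)$ if $\gamma>1$, and $(\rho,\tau)=(0,J)$ if $\gamma<1$. Each item $k$ becomes a product of the first nest, with weight $v_k$ and revenue $\tau+o_k$. We add an *anchor* of weight $1-B$ and revenue $\rho$. If $\gamma>1$, the anchor is a product. If $\gamma<1$, it is the no-purchase option of the nest, and so is always present. Define

$$R=\rho(1-B)+\tau B+Y,\qquad t=\frac{R-\tau}{\gamma},\qquad\lambda=R-t,\qquad g(u)=\lambda u+tu^{1-\gamma}.$$

Then $g(1)=R$ and $g'(1)=\tau$. From $R-\tau=(\rho-\tau)(1-B)+Y$ and $J\ge2M$, we get $(\gamma-1)(R-\tau)\ge|\gamma-1|J/4$. Hence

$$g''(u)=(\gamma-1)(R-\tau)\,u^{-\gamma-1}\ge2c\qquad(0<u\le2).\tag{5}$$

We complete the instance as follows.

- If $\gamma>1$, then $t>0$ and $\lambda>0$. Set $P=J$ and $V_0=t/\lambda$.
- If $\gamma<1$, then $0<\lambda\le J/\gamma$ and $t\ge-\lambda$. Set $P=\lceil3J/\gamma\rceil$. The second nest has $v_{20}=0$ and one product of weight $1$ and revenue $P$, so it contributes $P-\lambda$ to $F(\lambda)$. Set $V_0=(P-\lambda+t)/\lambda>0$.

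For each revenue in $\{1,\dots,P\}$ not yet used in the first nest, we add a *filler* product of small weight $\zeta$, with $P^2\zeta\le1/2$. If $\mathcal X$ has a cardinality limit $K$, we limit the first nest to $K+1$ products when $\gamma>1$, and to $K$ products when $\gamma<1$.

In both cases $F(\lambda)=\max_Sf_1(S,\lambda)-t$. Thus $Z\ge\lambda$ if and only if some feasible $S$ has $V_1(S)>0$ and $W_1(S)\ge g(V_1(S))$.

If $\gamma>1$ and $S$ omits the anchor, then $V_1(S)\le1$ and

$$W_1(S)\le\frac{M+1}{2}<\frac{J}{2\gamma}\le t\le g(V_1(S)).$$

So we may assume that the anchor is present. The set $X$ of items in a feasible $S$ then belongs to $\mathcal X$.

Without fillers, $V_1=1+v(X)-B$ lies in $[1/2,3/2]$, and

$$W_1-R-\tau(V_1-1)=\sum_{k\in X}o_kv_k-Y.$$

By (5), $W_1-g(V_1)\le\Delta(X)$, with equality when $v(X)=B$. In the yes case, this gives $Z\ge\lambda$.

In the no case, $W_1-g(V_1)\le-\alpha$ without fillers. Since $|g'|=O(P)$ on $[1/2,2]$, the fillers change this quantity by $O(P^2\zeta)$. We choose $\zeta$ of polynomial size so that the change is less than $\alpha$. Then $Z<\lambda$. □

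*Proof of Proposition 6.* Both parts use the following fact: if rational numbers with pairwise coprime denominators sum to zero, then each is an integer.

i) Let $\ell_1,\dots,\ell_s$ be the first $s$ primes above $12$, so that $\ell_s=O(s\log s)$. Set $\Omega_i^0=\{2\ell_i,12\ell_i\}$ and $\Omega_i^1=\{3\ell_i,4\ell_i\}$. These sets are pairwise disjoint, and both sets of pair $i$ have reciprocal sum $7/(12\ell_i)$. For $X\subseteq\Omega$,

$$12\,(h(X)-H)=\sum_i\frac{w_i-7}{\ell_i},$$

where $w_i$ is the subset sum of $\{6,1,4,3\}$ that $X$ selects in pair $i$. Since $|w_i-7|<\ell_i$, this vanishes only if every $w_i$ equals $7$. The only subsets with sum $7$ are $\{6,1\}$ and $\{4,3\}$, so $X$ is a transversal.

ii) Let $Q=\lceil Cs\log_2^4s\rceil$ for a large constant $C$. Put $L=\log_2Q$ and $D=\lceil3L\rceil$. For large $s$, we have $L\le2\log_2s$.

*Blocks.* By the prime number theorem, $(Q,2Q]$ contains at least $Q/(2L)$ primes. Form from them at least $Q/(3DL)$ disjoint groups of $D$ consecutive primes. The diameters of the groups sum to at most $Q$, so at least $Q/(6DL)$ groups have diameter at most $6DL$. Keep these groups, and represent each by its smallest prime.

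There are $\Omega(Q^2/L^4)$ products of two distinct representatives, all in $(Q^2,4Q^2]$. Some interval of length $Q$ therefore contains $\Omega(Q/L^4)$ of them, which is at least $s$ when $C$ is large. Two distinct products with a common factor differ by more than $Q$. We thus obtain $s$ pairs of groups in which no group appears twice.

For each pair, define its *block* as the set of the $D^2$ products of a prime from one group with a prime from the other. The blocks are disjoint by unique factorization. All their elements exceed $Q^2$ and lie in one interval of length at most $Q+24QDL=O(QL^2)$. When $C$ is large, the ratio of any two of these elements is therefore at most

$$1+O(L^2/Q)\le1+\frac1{sD^2}.\tag{6}$$

*One pair of sets in each block.* For a subset $X$ of a block, $h(X)$ lies in $[0,1)$, and its denominator divides the product of the $2D$ primes of the block. So $h(X)$ takes at most $(2Q)^{2D}<2^{D^2}$ values, and two distinct subsets have the same value. Removing their intersection leaves two disjoint nonempty sets with equal reciprocal sums.

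Among all such pairs in block $i$, let $\Omega_i^0,\Omega_i^1$ be one whose union is smallest. Exhaustive search finds it in time $2^{O(D^2)}=2^{O(\log^2s)}$. By (6), subsets of a block with different cardinalities have different reciprocal sums, so $|\Omega_i^0|=|\Omega_i^1|$. This common size is at least $2$, because distinct integers have distinct reciprocals.

We have $2K\le sD^2$ and $M\le4Q^2$. This gives the stated bounds, and (6) gives narrowness.

*Only transversals have sum $H$.* Let $X\subseteq\Omega$ satisfy $h(X)=H$, and let $X_i$ be its part in block $i$. The numbers $h(X_i)-h(\Omega_i^0)$ sum to zero, have pairwise coprime denominators, and lie in $(-1,1)$. Hence they are all zero.

If $X_i\ne\Omega_i^0$, then $X_i\setminus\Omega_i^0$ and $\Omega_i^0\setminus X_i$ are disjoint nonempty sets with equal reciprocal sums. By minimality, their union is all of $\Omega_i^0\cup\Omega_i^1$, which means that $X_i=\Omega_i^1$. Thus $X$ is a transversal. □
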